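# Bayesian Exploration without Slack: Exact Incentives and Optimal Regret in Bayesian Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal recommends actions to successive groups of myopic agents who play a game with an unknown state. She learns from their noisy utilities, and her recommendations must be Bayesian incentive-compatible (BIC). Mansour, Slivkins, Syrgkanis and Wu obtain logarithmic regret against policies whose incentive constraints hold with a fixed margin $\delta>0$, and leave the removal of the margin open.

We obtain logarithmic regret against *all* BIC policies, for every finite game, finite prior and noise model. We also determine the optimal regret on each instance: it is $(c^*+o(1))\ln T$, where $c^*$ is the value of an explicit linear program of polynomial size. Finally, we give a polynomial-time policy that does not know the noise model. It has logarithmic regret against all strictly BIC policies, and against all BIC policies whenever the noise distributions of each joint action are mutually absolutely continuous. The main tool cancels estimation error exactly, so that no margin is needed to absorb it.

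## 1 Introduction

A recommendation service learns from the people it advises. It would like some of them to try unfamiliar options, but each user follows only advice that serves his own interest. When users also affect one another, as drivers on a road network do, the advice in every round must form an equilibrium.

Mansour, Slivkins, Syrgkanis and Wu (2022), henceforth MSSW, introduced *Bayesian Exploration* to study this problem. With deterministic utilities, they achieve constant regret against the best BIC policy. With stochastic utilities, they achieve regret $C_\delta\log T$ against a smaller class, the *$\delta$-BIC* policies, under which obeying is better than deviating by at least $\delta$. The margin pays for errors in estimating the state. Their concluding section explains that this approach does not reach $\delta=0$, and leaves open the weaker goal of competing with all $\delta>0$ at once.

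**Motivating example.** Requiring a margin can rule out every policy. Suppose two agents choose between $H$ and $T$, and the prior-mean game resembles matching pennies. Agent 1 gains $\alpha$ or $\alpha'$ by matching an opponent who plays $H$ or $T$, respectively. Agent 2 gains $\gamma$ or $\gamma'$ by mismatching. All four numbers are positive. The first recommendation has a distribution $\rho$ independent of the state, and its four incentive constraints read

$$\alpha\gamma\rho_{HH}\ge\alpha'\gamma\rho_{HT}\ge\alpha'\gamma'\rho_{TT}\ge\alpha\gamma'\rho_{TH}\ge\alpha\gamma\rho_{HH}.$$

All four must be equalities. So on an open set of games there is no $\delta$-BIC policy for any $\delta>0$.

**Results and techniques.** We remove the margin, identify the optimal coefficient of $\ln T$, and determine what can be achieved without knowing the noise.

Incentives depend only on the distribution of the recommendation in each state. If the principal knows the error probabilities of her estimate, she can adjust her randomization so that this distribution is *exactly* the intended one. The obstacle is that the adjustment may call for negative probabilities. We avoid it with an estimator that errs only in directions permitted by absolute continuity. The same relation characterizes the joint actions that can be explored at all.

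The optimal coefficient differs from its bandit counterpart in two ways. First, exploration in one state may force changes in other states, so all states must be priced together. Second, optimal recommendations may be randomized. The principal draws a candidate joint action *before* collecting most of her evidence, and pays only to verify that candidate.

## 2 Related work

Incentivized exploration originates with Kremer, Mansour and Perry (2014) and Che and Hörner (2018). With one agent per round, Mansour, Slivkins and Syrgkanis (2020) obtain optimal regret rates under assumptions on the prior, and Sellke and Slivkins (2020) study the price of incentives for independent priors. Immorlica et al. (2019) allow heterogeneous agents. Chakarov, Cohen and Srebro (2026) separate strict from weak incentives. The last two papers assume deterministic rewards. For general games with stochastic utilities and an arbitrary objective, the strongest result we know of is Theorem 3.3 of MSSW.

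From MSSW we take the plan of repeatedly exploring a recommendation of maximal support. Concealing rare exploration among other recommendations is due to the earlier single-agent papers. Each round is an information design problem (Kamenica and Gentzkow, 2011; Bergemann and Morris, 2016).

Exact logarithmic coefficients without incentives go back to Lai and Robbins (1985), Agrawal, Teneketzis and Anantharam (1989), and Graves and Lai (1997). Burnetas, Kanavetas and Katehakis (2015) treat a cost constraint. Our lower bound adapts the change-of-measure argument of this literature. Our upper bound follows its pattern of estimation, verification and fallback, as in Lattimore and Szepesvári (2017).

Inverting a known error matrix is an old statistical device (Warner, 1965). Exact simulation of one experiment from another in large samples is studied by Mu et al. (2021) and, under support restrictions, by Verhagen, Tomamichel and Haapasalo (2024). Dughmi et al. (2017) obtain exact incentives from samples in mechanism design with payments. In our setting the samples must themselves be collected under incentive constraints.

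## 3 Bayesian Exploration: model and results

We use the model of MSSW. A state is drawn once from a prior $\psi$ with full support on a finite set $\Theta$. In each of $T$ rounds, $n$ new agents arrive. The principal selects a joint action $a$ from the finite set $\mathcal A=\prod_i\mathcal A_i$ and privately recommends $a_i$ to agent $i$. Agents know the policy and the round, but do not see the history.

In state $\theta$, agent $i$ has expected utility $u_i(a,\theta)$ and the principal has expected reward $f(a,\theta)$. These functions, together with $\psi$, form the *utility structure*. The principal observes the vector of realized utilities, an independent sample from a distribution $D_{a,\theta}$ on $[0,1]^{n+1}$ with mean $(f,u_1,\dots,u_n)(a,\theta)$. This distribution is determined by its mean, through a map called the *noise model*. Write $\Pr_\theta$ and $\mathbb E_\theta$ for probability and expectation in state $\theta$.

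A *rule* $x$ assigns to each state a distribution $x_\theta$ on $\mathcal A$. Its reward is

$$r(x)=\sum_{\theta,a}\psi(\theta)\,x_{\theta,a}\,f(a,\theta).$$

It is *obedient* if, for all agents $i$ and distinct $a_i,a_i'\in\mathcal A_i$,

$$\sum_{\theta,a_{-i}}\psi(\theta)\,x_{\theta,(a_i,a_{-i})}\,\big[u_i(a_i,a_{-i};\theta)-u_i(a_i',a_{-i};\theta)\big]\ge0.\tag{1}$$

A policy chooses its round-$t$ recommendation $a_t$ as a function of a random seed and the history. Its *round-$t$ rule* is $x^t_{\theta,a}=\Pr_\theta[a_t=a]$.

**Definition 3.1.** A policy is *BIC* if all its rules are obedient. It is *strictly BIC* if, in addition, (1) is strict whenever $a_i$ is recommended with positive probability.

Agents follow the recommendations of a BIC policy. Every $\delta$-BIC policy with $\delta>0$ is strictly BIC.

**Computational model.** As in MSSW, utilities are given as tables, and real arithmetic and uniform sampling take unit time. Solving a linear program of polynomial size counts as polynomial time.

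### 3.1 Statement of the main results

The benchmark and the regret are

$$\mathrm{OPT}=\sup_{\text{BIC policies}}\ \sup_t\ r(x^t),\qquad R_T(\pi)=T\cdot\mathrm{OPT}-\sum_{t\le T}r(x^t).$$

This is the benchmark that MSSW use for deterministic utilities. Policies may depend on the horizon $T\ge2$.

**Theorem 3.2.** *For every utility structure and noise model there is a BIC policy with*

$$R_T\le\Gamma\ln T,$$

*where $\Gamma$ does not depend on $T$. Moreover, $\mathrm{OPT}$ is the maximum of $r$ over the polytope $F$ defined in (2). If the $D_{a,\theta}$ are given as finite tables, then $\mathrm{OPT}$ and each round of the policy are computable in polynomial time.*

Let $R_T^*$ be the infimum of $R_T$ over BIC policies.

**Theorem 3.3.** *For every utility structure and noise model,*

$$\lim_{T\to\infty}\frac{R_T^*}{\ln T}=c^*,$$

*where $c^*\in[0,\infty)$ is the value of the linear program (5).*

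We make no running-time claim for the policy attaining $c^*$. The proofs of these two theorems allow the $D_{a,\theta}$ to be arbitrary distributions of observations on a common measurable space.

The policies above use the noise model. The next one is *detail-free*: it inputs only the utility structure and $T$.

**Theorem 3.4.** *For every utility structure there are a number $\mathrm{OPT}^\circ$, a constant $\Gamma^\circ$, and a detail-free policy with polynomial per-round running time. Under every noise model this policy is BIC and has total expected reward at least $T\cdot\mathrm{OPT}^\circ-\Gamma^\circ\ln T$. Further:*

*(a) If for each $a$ the distributions $D_{a,\theta}$ are mutually absolutely continuous, then $\mathrm{OPT}^\circ=\mathrm{OPT}$. The same holds for independent Bernoulli utilities.*

*(b) Under any noise model, a strictly BIC policy earns at most $\mathrm{OPT}^\circ$ in every round.*

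*(c) A policy that is BIC under every noise model earns at most $\mathrm{OPT}^\circ$ in every round, under each of them.*

### 3.2 Discussion of the benchmarks

Theorem 3.4(b) implies the stochastic-utilities theorem of MSSW with one policy and one constant for all $\delta>0$. It keeps their computational and detail-free guarantees, and answers their open question. By part (c), no detail-free policy can attain a higher benchmark.

Knowing the noise can raise the benchmark. Take one agent, two equally likely states $1,2$, and actions $s,b$ with

$$u(s,\cdot)=(\tfrac12,\tfrac34),\qquad u(b,\cdot)=\tfrac12,\qquad f(s,\cdot)=\tfrac14,\qquad f(b,\cdot)=\tfrac34.$$

Obedience forbids $b$ in state 2. Strictly BIC policies never recommend $b$, so they earn $1/4$. The characterization in Theorem 3.2 gives $\mathrm{OPT}=1/4$ if $D_{s,1}\ll D_{s,2}$, and $\mathrm{OPT}=1/2$ otherwise. Thus Theorem 3.2 cannot be obtained by letting $\delta\to0$, even when $\delta$-BIC policies exist.

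## 4 Warm-up and tools

Suppose there are two states and the principal's estimate is wrong with probability exactly $\beta<1/2$. She wants to recommend some action with probability $x_1$ in state 1 and $x_2$ in state 2. On estimate 1 she can use

$$q_1=x_1+\frac{\beta}{1-2\beta}(x_1-x_2),$$

and symmetrically on estimate 2. Then $(1-\beta)q_1+\beta q_2=x_1$, so the error has no effect on the agents. This works for small $\beta$ when $x_1,x_2\in(0,1)$, and fails when $x_1=0<x_2$. We therefore start by determining which zeros are possible.

### 4.1 Explorability with noisy observations

A *menu* $C$ assigns a set $C_\theta\subseteq\mathcal A$ to each state. The support of a rule is a menu. Define

$$\theta\sim_C\theta'\iff D_{a,\theta}=D_{a,\theta'}\ \text{ for all }a\in C_\theta,$$

$$\theta\preceq_C\theta'\iff D_{a,\theta}\ll D_{a,\theta'}\ \text{ for all }a\in C_\theta.$$

**Claim 4.1.** *Suppose that in state $\theta$ a policy almost surely plays within $C_\theta$ before round $t$. If $\theta\sim_C\theta'$, the seed and the history before round $t$ have the same joint law in both states. If $\theta\preceq_C\theta'$, their law in $\theta$ is absolutely continuous with respect to their law in $\theta'$.*

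*Proof.* Induct on rounds. The next action is the same function of the seed and history in both states, and lies in $C_\theta$ with $\Pr_\theta$-probability one. For such an action, the laws of the next observation are equal, respectively absolutely continuous. Appending the observation preserves the relation between the joint laws. ∎

Let $K(C)$ be the set of obedient rules that satisfy

- **(C1)** $x_\theta=x_{\theta'}$ whenever $\theta\sim_C\theta'$;
- **(C2)** $\operatorname{supp}x_\theta\subseteq\operatorname{supp}x_{\theta'}$ whenever $\theta\preceq_C\theta'$.

This set is convex and grows with $C$. It is nonempty, because it contains the constant rule given by a correlated equilibrium of the prior-mean game. Let $\Phi(C)$ be the union of the supports of its members. By convexity, some member has support exactly $\Phi(C)$.

Start with the empty menu $B^0$ and set $B^{\ell+1}=\Phi(B^\ell)$. Since $\Phi$ is monotone, these menus increase. Hence $B^{L+1}=B^L$ for some $1\le L\le|\Theta||\mathcal A|$. Write $\sim_\ell,\preceq_\ell$ for the relations of $B^\ell$, and put $B=B^L$.

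For $0\le\ell\le L$, fix $\bar x^\ell\in K(B^\ell)$ with support $B^{\ell+1}$, and put $\bar x=\bar x^L$. Let $p$ be the smallest positive entry of these rules. The rule $\bar x^0$ is constant, so there is a *default action* $a^0$ that belongs to every $B^1_\theta$.

**Claim 4.2.** *Let $j\le\ell+1$. If $\theta\preceq_\ell\theta'$ then $B^j_\theta\subseteq B^j_{\theta'}$, with equality if $\theta\sim_\ell\theta'$. Each $\sim_\ell$ is an equivalence relation, and $\sim_{\ell+1}$ refines it.*

*Proof.* The case $j=0$ is trivial. Otherwise apply (C1) and (C2) to $\bar x^{j-1}\in K(B^\ell)$. In particular, $\theta\sim_\ell\theta'$ implies $B^\ell_\theta=B^\ell_{\theta'}$, which gives symmetry and transitivity. Refinement holds because the menus increase. ∎

We call the classes of $\sim_\ell$ *$\ell$-classes*, and index by a class any quantity that is constant on it. Define the polytope

$$F=\{x:\ x\text{ is obedient, constant on }L\text{-classes, and supported in }B\}.\tag{2}$$

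**Lemma 4.3.** *Every rule of a BIC policy lies in $K(B)\subseteq F$.*

*Proof.* Members of $K(B)$ are supported in $\Phi(B)=B$, so $K(B)\subseteq F$. If the rules before round $t$ lie in $K(B)$, Claim 4.1 gives (C1) and (C2) for $x^t$. The lemma follows by induction. ∎

**Claim 4.4.** *For finite tables, all $B^\ell$ and $\bar x^\ell$ are computable in polynomial time.*

*Proof.* To compute $\Phi(C)$, start with $Z=\Theta\times\mathcal A$ and apply the following steps until neither changes $Z$.

1. Delete $(\theta,a)$ if $x_{\theta,a}$ has maximum zero over the obedient rules that satisfy (C1) and are supported in $Z$. This maximum is a linear program.
2. Delete $(\theta,a)$ if $(\theta',a)\notin Z$ for some $\theta'$ with $\theta\preceq_C\theta'$.

All members of $K(C)$ remain supported in $Z$. At termination, the average of the maximizers from step 1 has support exactly $Z$, and it satisfies (C2) by step 2. So it belongs to $K(C)$, and $Z=\Phi(C)$. ∎

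### 4.2 Cancelling the estimation error

**Definition 4.5.** An *$\ell$-estimate with error $\beta$* is a random variable $S$, known to the principal, whose value is an $\ell$-class or the symbol $\bot$. In each state $\theta$ it must satisfy two conditions:

- *Accuracy:* $S$ is the class of $\theta$ with probability at least $1-\beta$.
- *Soundness:* almost surely, either $S=\bot$ or the members of $S$ are $\preceq_\ell\theta$.

**Lemma 4.6 (exact correction).** *Let $S$ be an $\ell$-estimate with error $\beta$. Let $a^\bot$ be a random joint action that almost surely lies in $B^{\ell+1}_\theta$ in state $\theta$. Assume that the law of $(S,a^\bot)$ depends only on the $\ell$-class of the state. Let $x$ be a rule that is constant on $\ell$-classes, has support exactly $B^{\ell+1}$, and has all positive entries at least $4\beta$.*

*Then there are distributions $q_\sigma$ on $B^{\ell+1}_\sigma$, with $\|q_\sigma-x_\sigma\|_\infty\le2\beta$, such that the following recommendation has rule exactly $x$: draw from $q_S$ if $S\ne\bot$, and use $a^\bot$ otherwise.*

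*Proof.* Index rows by $\ell$-classes, and set

$$M_{\tau,\sigma}=\Pr\nolimits_\tau[S=\sigma],\qquad g_{\tau,a}=\Pr\nolimits_\tau[S=\bot,\ a^\bot=a].$$

We must solve $Mq+g=x$.

Let $\mathcal V$ be the linear space of matrices that have zero row sums and vanish outside $B^{\ell+1}$. By soundness and Claim 4.2, $M_{\tau,\sigma}>0$ implies $B^{\ell+1}_\sigma\subseteq B^{\ell+1}_\tau$. Therefore $M\mathcal V\subseteq\mathcal V$.

Row $\tau$ of $Mx+g$ is a mixture of distributions on $B^{\ell+1}_\tau$, with weight at least $1-\beta$ on $x_\tau$. So $d=x-Mx-g$ lies in $\mathcal V$ and has entries of absolute value at most $\beta$.

Each row of $I-M$ has $\ell_1$-norm at most $2\beta\le1/2$. Hence

$$e=\sum_{j\ge0}(I-M)^jd$$

converges, lies in $\mathcal V$, and satisfies $Me=d$. Its entries have absolute value at most $2\beta$. Then $q=x+e$ is nonnegative, has unit row sums, and solves the equation. ∎

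### 4.3 A sound decoder

Fix a joint action $a$. For each ordered pair of distinct distributions $P,Q\in\{D_{a,\theta}:\theta\in\Theta\}$, choose an event $E_{PQ}$ with $P(E_{PQ})>Q(E_{PQ})$. When $P\not\ll Q$, choose it so that $Q(E_{PQ})=0$. Let $\zeta>0$ be the smallest difference $P(E_{PQ})-Q(E_{PQ})$ over all actions and pairs, or $1$ if there are no pairs.

The *decoder* with parameter $k$ takes $m=|\Theta|^2k$ samples of $a$ and assigns a separate batch of $k$ samples to each ordered pair. Say that $P$ *beats* $Q$ if the frequency of $E_{PQ}$ in that batch exceeds $(P(E_{PQ})+Q(E_{PQ}))/2$. The decoder outputs $P$ if $P$ beats every other distribution and none beats $P$. At most one $P$ qualifies. If none does, the decoder fails.

**Claim 4.7.** *In state $\theta$, the decoder outputs $D_{a,\theta}$ with probability at least $1-2|\Theta|e^{-k\zeta^2/2}$. Almost surely, any output $P$ satisfies $P\ll D_{a,\theta}$. The probability of each output is a product of binomial tail probabilities.*

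*Proof.* Fewer than $2|\Theta|$ comparisons involve $D_{a,\theta}$. By Hoeffding's inequality, each goes the wrong way with probability at most $e^{-k\zeta^2/2}$. If $P\not\ll D_{a,\theta}$, the event used to compare them has probability zero, so $P$ almost surely does not beat $D_{a,\theta}$. The last assertion follows from independence of the batches. ∎

## 5 Logarithmic regret against all BIC policies

### 5.1 Learning the state

We first ignore incentives. The subroutine $\mathsf{Learn}(k)$ starts with $S_0=\Theta$ and has phases $\ell=0,\dots,L-1$.

If $S_\ell=\sigma\ne\bot$, phase $\ell$ takes $m$ fresh samples of each $a\in B^{\ell+1}_\sigma$ and decodes them. Then $S_{\ell+1}$ is the set of states in $\sigma$ that agree with all the decoded distributions. If this set is empty, or a decoder fails, or $S_\ell=\bot$, then $S_{\ell+1}=\bot$. Each phase is padded with $a^0$ to last $|\mathcal A|m$ rounds. The output is $S_L$. Put

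$$\beta(k)=2L|\mathcal A||\Theta|\,e^{-k\zeta^2/2}.$$

**Lemma 5.1.** *In state $\theta$, phase $\ell$ almost surely plays within $B^{\ell+1}_\theta$. Each $S_\ell$ is an $\ell$-estimate with error $\beta(k)$, and its law depends only on the $\ell$-class of the state.*

*Proof.* Induct on $\ell$. The estimate $S_0$ is always correct. Soundness of $S_\ell=\sigma$ and Claim 4.2 give $B^{\ell+1}_\sigma\subseteq B^{\ell+1}_\theta$.

All members of $\sigma$ share the set $B^{\ell+1}_\sigma$, so any value of $S_{\ell+1}$ other than $\bot$ is an $(\ell+1)$-class. It is sound by Claim 4.7. It is correct if all decoders used so far are correct, and there are at most $L|\mathcal A|$ of them. The statement about the law follows from Claim 4.1. ∎

For an $(\ell+1)$-class $\tau$ inside an $\ell$-class $\sigma$, we have

$$\Pr\nolimits_\theta[S_{\ell+1}=\tau]=\Pr\nolimits_\theta[S_\ell=\sigma]\prod_{a\in B^{\ell+1}_\sigma}\Pr\nolimits_\theta[\text{the decoder for }a\text{ outputs }D_{a,\tau}].\tag{3}$$

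### 5.2 A BIC exploration subroutine

**Lemma 5.2.** *If $\beta(k)\le p/4$, there is a BIC subroutine $\mathsf{Explore}(k)$ of duration $L\lceil2/p\rceil m$ whose output has, in each state, the same law as that of $\mathsf{Learn}(k)$.*

*Proof.* Suppose inductively that $S_\ell$ has the required law. Apply Lemma 4.6 with target $\bar x^\ell$ and $a^\bot=a^0$. The resulting probabilities satisfy $q_{\sigma,a}\ge p/2$ for $a\in B^{\ell+1}_\sigma$.

Phase $\ell$ consists of $J=\lceil2/p\rceil$ blocks of $m$ rounds. If $S_\ell=\bot$, play $a^0$ throughout. If $S_\ell=\sigma$, use systematic sampling (Madow, 1949). Divide a circle of length one into half-open arcs of lengths $q_{\sigma,a}$, and draw a uniform point $\omega$. Throughout block $j$, play the action whose arc contains $\omega+j/J$.

Given $S_\ell=\sigma$, each recommendation has law $q_\sigma$. So every round of the phase has the obedient rule $\bar x^\ell$. Every arc has length at least $1/J$, so every action in $B^{\ell+1}_\sigma$ receives a block. Compute $S_{\ell+1}$ as in $\mathsf{Learn}$, using the first block of each action. ∎

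The last phase has support $B$. Together with Lemma 4.3, this shows that $B_\theta$ is exactly the set of joint actions that some BIC policy plays with positive probability in state $\theta$.

### 5.3 Putting the pieces together: proof of Theorem 3.2

Let $x^*$ maximize $r$ over $F$, and take

$$k=\left\lceil\frac{2}{\zeta^2}\ln\frac{8L|\mathcal A||\Theta|T}{p}\right\rceil,$$

so that $\beta(k)\le p/(4T)$. Run $\mathsf{Explore}(k)$, stopping early if the horizon is reached.

The rule $(1-1/T)x^*+\bar x/T$ lies in $F$, has support $B$, and has positive entries at least $p/T$. By Lemma 4.6 with $\ell=L$ and $a^\bot=a^0$, we can implement it exactly in all remaining rounds. The resulting policy is BIC.

Each of these rounds earns at least $r(x^*)-1/T$. Letting $T\to\infty$ gives $\mathrm{OPT}\ge r(x^*)$, and Lemma 4.3 gives the reverse inequality. Therefore

$$R_T\le L\lceil2/p\rceil\,|\Theta|^2k+1=O(\ln T).\tag{4}$$

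For the running time, Claim 4.4 computes the menus and hence $F$. With finite tables, each $E_{PQ}$ can be a singleton. Equation (3) uses at most $|\mathcal A||\Theta|^3$ binomial tails, each computable in $O(k)$ arithmetic operations. Phase 0 needs none of them and lasts at least $k$ rounds, so this work can be spread over that phase. Each correction then solves a linear system of order at most $|\Theta|$, and the decoders only maintain counters. ∎

## 6 The optimal coefficient

### 6.1 The linear program

Let $F^*=\{x\in F:r(x)=\mathrm{OPT}\}$, and let the menu $A^*$ be the union of the supports of its members. Put

$$I_b(\theta,\tau)=\mathrm{KL}(D_{b,\theta}\,\|\,D_{b,\tau})\in[0,\infty].$$

A *conflict* is a triple $(\theta,a,\tau)$ with $a\in A^*_\theta\setminus A^*_\tau$. Informally, the principal must rule out $\tau$ before settling on $a$ in state $\theta$. The conflict is *finite* if $I_b(\theta,\tau)<\infty$ for all $b\in B_\theta$.

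Define $c^*$ as the value of

$$\begin{aligned}
\text{minimize}\quad&\lambda\,\mathrm{OPT}-r(z)\\
\text{subject to}\quad&x\in F^*,\qquad\lambda\ge0,\qquad z\in\lambda F,\\
&w_{\theta,a,b}\ge0&&(a\in A^*_\theta,\ b\in B_\theta),\\
&\textstyle\sum_a w_{\theta,a,b}\le z_{\theta,b}&&(b\in B_\theta),\\
&\textstyle\sum_b w_{\theta,a,b}\,I_b(\theta,\tau)\ge x_{\theta,a}&&(\text{finite conflicts }(\theta,a,\tau)).
\end{aligned}\tag{5}$$

Here $r$ is extended linearly. The condition $z\in\lambda F$ is linear in $(\lambda,z)$: multiply the constant terms in the description of $F$ by $\lambda$.

The variables describe $\lambda\ln T$ rounds of exploration under the rule $z/\lambda$, followed by the rule $x$. In state $\theta$, an expected $w_{\theta,a,b}\ln T$ samples of $b$ serve to verify $a$. We call the last family of constraints the *information constraints*.

**Claim 6.1.** *There is a direction $(\lambda^0,z^0,w^0)$, with $w^0>0$, such that adding $\eta>0$ times this direction has the following effects. The left side of each information constraint rises by at least $\eta$, the other constraints are preserved, and the objective rises by at most $\eta\lambda^0$. In particular, (5) has an optimal solution.*

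*Proof.* The menu $A^*$ is constant on $L$-classes. So the two states of a conflict lie in different classes, and $I_b(\theta,\tau)>0$ for some $b\in B_\theta$. Take every entry of $w^0$ equal to a sufficiently large $W$. Set $\lambda^0=|\mathcal A|W/p$ and $z^0=\lambda^0\bar x$. This direction has the stated effects, and is itself feasible together with any $x\in F^*$. The objective is nonnegative, so the minimum is attained. ∎

**Example.** Take one agent, three equally likely states $0,1,2$, and independent Bernoulli utilities with

$$u(s,\cdot)=0.5,\qquad u(b,\cdot)=(0.4,\,0.7,\,0.1),$$

$$f(s,\cdot)=(0.5,\,0.5,\,0.4),\qquad f(b,\cdot)=(0.4,\,0.6,\,0.5).$$

Let $\alpha_\theta$ be the probability of $b$ in state $\theta$. Obedience is equivalent to $\alpha_0+4\alpha_2\le2\alpha_1$. Action $s$ identifies state 2, and the rule $\alpha=(\frac12,\frac12,\frac18)$ shows that $b$ is explorable everywhere. The unique optimal rule is $(0,1,\frac12)$.

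For a given $\alpha_0$, the smallest loss is $\alpha_0/24$, attained at $(\alpha_0,1,\frac12-\frac{\alpha_0}4)$. The conflict $(0,s,1)$ requires $z_{0,b}\ge1/I_b(0,1)$. The other conflicts are resolved at no cost by taking $\lambda$ large. Thus

$$c^*=\frac1{24\,I_b(0,1)}.$$

Playing $b$ in state 0 accounts for only $1/(30\,I_b(0,1))$. The rest is lost in state 2, where the principal must recommend $b$ less often to keep the agent obedient.

### 6.2 From the linear program to a sampling plan

**Lemma 6.2.** *For every $\varepsilon>0$ there are $x\in F^*$ with support $A^*$, a rule $y\in F$, a number $\lambda>0$, and distributions $v_{\theta,a}$ with support $B_\theta$ for $a\in A^*_\theta$. They are constant on $L$-classes and satisfy*

$$y_\theta=\sum_ax_{\theta,a}v_{\theta,a},\qquad\lambda\,(\mathrm{OPT}-r(y))\le c^*+\varepsilon,$$

$$\lambda\sum_{b\in B_\theta}v_{\theta,a}(b)\,I_b(\theta,\tau)>1\quad\text{for every conflict }(\theta,a,\tau).\tag{6}$$

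*Proof.* Take an optimal solution of (5). The constraints on $w_\theta$ depend only on the class of $\theta$, so we may take $w$ constant on classes.

Add $2\eta$ times the direction from Claim 6.1. Replace $x$ by $(1-\eta)x+\eta x'$, where $x'\in F^*$ has support $A^*$. Now $w>0$ and the information constraints are strict. For small $\eta$ the objective is at most $c^*+\varepsilon$.

Next add $\nu$ to $\lambda$ and $\nu x$ to $z$. This preserves feasibility and the objective. For large $\nu$, in every state $\theta$,

$$d_a:=\lambda x_{\theta,a}-\sum_bw_{\theta,a,b}>0,\qquad d'_b:=z_{\theta,b}-\sum_aw_{\theta,a,b}\ge0.$$

The two families have the same sum $s>0$. Add $d_ad'_b/s$ to $w_{\theta,a,b}$. The marginals of $w_\theta$ are now exactly $\lambda x_\theta$ and $z_\theta$.

Set $y=z/\lambda$ and $v_{\theta,a}(b)=w_{\theta,a,b}/(\lambda x_{\theta,a})$. For finite conflicts, (6) is the strict information constraint. For other conflicts, its left side is infinite. ∎

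### 6.3 The policy

Fix $0<\varepsilon\le p/8$ and a plan from Lemma 6.2. Throughout, $T$ is sufficiently large and limits are taken as $T\to\infty$.

The policy has four stages of fixed duration. By soundness and Lemma 5.1, all play in state $\theta$ stays within $B_\theta$. So, by Claim 4.1, all laws below depend only on the $L$-class of the state, as Lemma 4.6 requires.

**Stage 1: estimate.** Run $\mathsf{Explore}(\lceil\sqrt{\ln T}\rceil)$. Its output $S$ has error $o(1)$, and its regret is $O(\sqrt{\ln T})$.

**Stage 2: draw a candidate and verify it.** This stage lasts $\lceil\lambda\ln T\rceil$ rounds. Let $q$ be given by Lemma 4.6 for $S$, $a^0$ and the target $y$, which has support $B$.

If $S=\bot$, play $a^0$. If $S=\sigma$, draw one *candidate* $\hat a\sim x_\sigma$, and then draw all recommendations independently from

$$v_{\sigma,\hat a}+q_\sigma-y_\sigma.$$

This is a distribution on $B_\sigma$, because $v_{\sigma,\hat a}$ has full support there and $q_\sigma-y_\sigma\to0$. Its average over $\hat a$ is $q_\sigma$. Hence every round has rule exactly $y$, and the stage has regret at most $(c^*+\varepsilon)\ln T+1$.

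Let $\mathcal L_\tau$ be the likelihood in state $\tau$ of this stage's observations, with densities for action $b$ taken with respect to $\sum_\theta D_{b,\theta}$. Define $\mathcal L_\sigma$ using any fixed member of $\sigma$. The candidate is *certified* if $\mathcal L_\sigma\ge T\mathcal L_\tau$ for every $\tau$ with $\hat a\notin A^*_\tau$. Nothing is certified when $S=\bot$.

**Claim 6.3.** *In each state $\theta$, with class $[\theta]$,*

$$\Pr\nolimits_\theta[\text{certified},\ \hat a\notin A^*_\theta]\le1/T,\qquad\Pr\nolimits_\theta[\text{certified},\ S=[\theta]]\to1.$$

*Proof.* For the first bound, condition on $S=\sigma$, on $\hat a\notin A^*_\theta$, and on the actions of the stage, which are chosen nonadaptively. Certification requires $\mathcal L_\theta\le\mathcal L_\sigma/T$. Integrating $\mathcal L_\theta$ over this event gives at most $1/T$.

For the second, condition on $S=[\theta]$ and $\hat a=a$. The number of samples of $b\in B_\theta$, divided by $\ln T$, tends in probability to $\lambda v_{\theta,a}(b)>0$. The log-likelihood ratio of one such sample against $\tau$ has an integrable negative part and mean $I_b(\theta,\tau)$, possibly infinite. By the law of large numbers, $\ln(\mathcal L_\theta/\mathcal L_\tau)/\ln T$ tends in probability to the left side of (6). This exceeds 1 for each of the finitely many relevant $\tau$. ∎

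**Stage 3: relearn on a rare event.** Toss an independent coin with heads probability $\varepsilon$. Put $S'=S$ if the coin shows tails and the candidate is certified. Otherwise put $S'=\bot$. By Claim 6.3, $S'$ is an $L$-estimate with error $2\varepsilon$.

If $S'=\bot$, run $\mathsf{Learn}(k)$ from scratch, with the least $k$ such that $\beta(k)\le T^{-2}$. Call its output $S''$. In either case the stage lasts as long as this subroutine, which is at most $\Gamma_1\ln T$ rounds for some $\Gamma_1$ independent of $\varepsilon$.

If $S'\ne\bot$, choose the recommendation in each round by Lemma 4.6, applied as follows. The estimate is $S'$. The action $a^\bot$ is the one that $\mathsf{Learn}$ plays in that round, defined as $a^0$ when $\mathsf{Learn}$ is not run. The target is

$$(1-8\varepsilon/p)\,x+(8\varepsilon/p)\,\bar x\in F,$$

whose entries on $B$ are at least $8\varepsilon$. There is no circularity, since the law of $(S',a^\bot)$ does not depend on what is played in this stage when $S'\ne\bot$.

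Every round has exactly the target rule. The stage has regret at most $(8\Gamma_1\varepsilon/p)\ln T$.

**Stage 4: exploit and compensate.** On tails, recommend $\hat a$ if it is certified. Otherwise draw from $x_{S''}$, using $a^0$ if $S''=\bot$. Let $\tilde x$ be the rule of this recommendation conditional on tails. It is constant on classes and supported in $B$. By Claim 6.3 and the accuracy of $S''$,

$$\tilde x\to x,\qquad\tilde x_{\theta,a}\le\frac1T+\frac1{T^2}\le\frac2T\quad\text{for }a\notin A^*_\theta.\tag{7}$$

We use heads to cancel the discrepancy. Put

$$x^\dagger=\Big(1-\frac3{pT}\Big)x+\frac3{pT}\,\bar x\in F,\qquad h=\frac{x^\dagger-(1-\varepsilon)\tilde x}{\varepsilon}.$$

The rows of $h$ sum to one, are constant on classes, and vanish outside $B$. For $a\in A^*_\theta$, (7) gives $h_{\theta,a}\to x_{\theta,a}>0$. For $a\in B_\theta\setminus A^*_\theta$, it gives $h_{\theta,a}\ge(3/T-2/T)/\varepsilon$. Thus $h$ is a rule with support $B$ and positive entries at least $1/T$.

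Conditional on heads, $S''$ is always available and has error $T^{-2}$. Lemma 4.6 does not require its target to be obedient, so it implements $h$ exactly on heads. Every remaining round then has rule

$$(1-\varepsilon)\tilde x+\varepsilon h=x^\dagger.$$

The regret of this stage is at most $3/p$.

### 6.4 Putting the pieces together: proof of Theorem 3.3

Every round has an obedient rule, so the policy is BIC. Summing over the stages,

$$\limsup_{T\to\infty}\frac{R^*_T}{\ln T}\le c^*+\varepsilon+\frac{8\Gamma_1\varepsilon}{p}.$$

Let $\varepsilon\to0$. The matching lower bound is Lemma A.1 in the appendix. ∎

## 7 Detail-free policies

The principal can convert any noise model into a known one by randomized rounding, as in Agrawal and Goyal (2012). Given an observed vector $Y$, she picks a uniform coordinate $j$ and draws a bit with mean $Y_j$. She keeps only $j$ and the bit. The law $D^\circ_\mu$ of this pair depends only on the mean vector $\mu$, and it determines $\mu$.

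Let $K^\circ,B^\circ,F^\circ,\mathrm{OPT}^\circ$ be the objects defined by these observations. Let $\operatorname{face}(\mu)$ be the smallest face of the cube $[0,1]^{n+1}$ that contains $\mu$. Then

$$D^\circ_{\mu'}\ll D^\circ_\mu\iff\mu'\in\operatorname{face}(\mu).\tag{8}$$

We use two further facts. First, each relation $\sim_C$ is the same for $D^\circ$ as for any noise model, because it only expresses equality of means. Second, absolute continuity under any noise model implies absolute continuity under $D^\circ$, because rounding preserves it.

**Proof of Theorem 3.4.** Run the policy of Theorem 3.2 on the rounded observations, which take $2(n+1)$ values. Its rules do not depend on the actual noise model. This gives the claims about incentives, reward and running time.

*(a)* The polytope $F$ depends on the noise only through the relations of equality and absolute continuity. Under mutual absolute continuity, these agree with those of $D^\circ$ by the two facts above. A product Bernoulli distribution with mean $\mu$ is supported on exactly the vertices of $\operatorname{face}(\mu)$, so its relations agree by (8). In both cases $F=F^\circ$.

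*(b)* We show by induction that the rules of a strictly BIC policy lie in $F^\circ$. If the earlier rules do, Claim 4.1 shows that $x^t$ satisfies (C1) for $B^\circ$. Put

$$x'_\theta=(1-\eta)x^t_\theta+\eta\sum_\tau\psi(\tau)x^t_\tau.$$

Each individual action has the same overall probability under $x'$ as under $x^t$. For small $\eta>0$, the strict inequalities in (1) persist, and the others still read $0\ge0$. The rule $x'$ satisfies (C1). It also satisfies (C2), since all its rows have the same support.

Hence $x'\in K^\circ(B^\circ)$, so $x'$ is supported in $B^\circ$. The same is then true of $x^t$, which gives $x^t\in F^\circ$.

*(c)* Fix a noise model $(D_\mu)$, where $\mu$ ranges over the finitely many mean vectors of the instance. Let $G_\mu$ be the average of the $D_{\mu'}$ with $\mu'\in\operatorname{face}(\mu)$, and let $g_\mu$ be its mean. For small $\eta>0$, the point $(\mu-\eta g_\mu)/(1-\eta)$ lies in the relative interior of $\operatorname{face}(\mu)$. Let $P_\mu$ be the product Bernoulli distribution with that mean. Then

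$$D'_\mu=\eta G_\mu+(1-\eta)P_\mu$$

is a noise model for the same utility structure, and $D_\mu\ll D'_\mu$.

If $\mu'\in\operatorname{face}(\mu)$, then $G_{\mu'}\ll G_\mu$ and $P_{\mu'}\ll P_\mu$, so $D'_{\mu'}\ll D'_\mu$. The converse follows from rounding and (8). Thus $D'$ has the same relations as $D^\circ$, and its explorable menu is $B^\circ$.

The given policy is BIC under $D'$, so by Lemma 4.3 it plays within $B^\circ$ under $D'$. In each state, the law of its seed and any finite history under $D$ is absolutely continuous with respect to the law under $D'$. So it also plays within $B^\circ$ under $D$. By Claim 4.1 and obedience, its rules under $D$ lie in $F^\circ$. ∎

## 8 Conclusions and open questions

Bayesian Exploration with stochastic utilities needs no incentive margin. The best achievable reward depends on the noise only through its null sets. The optimal coefficient of $\ln T$ depends on it, in addition, through the KL divergences between states.

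Several questions remain. When $c^*=0$, Theorem 3.3 gives regret $o(\ln T)$ but does not identify the rate. The policy attaining $c^*$ uses the horizon and the exact acceptance probabilities of a likelihood-ratio test, and an efficient version without a known horizon would be desirable. Finally, exact correction inverts a finite matrix, so infinite state spaces appear to need a different argument.

## Appendix A: The matching lower bound

**Lemma A.1.** $\liminf_{T\to\infty}R_T^*/\ln T\ge c^*$.

*Proof.* Let $c$ denote the lower limit, which is finite by Theorem 3.2. Choose BIC policies along a sequence of horizons such that $R_T/\ln T\to c$.

Let $N_a$ be the number of rounds in which $a$ is played, and put $y^T_{\theta,a}=\mathbb E_\theta[N_a]/T$. By Lemma 4.3, $y^T\in F$, and $R_T=T(\mathrm{OPT}-r(y^T))$. Passing to a subsequence, we may assume $y^T\to x\in F^*$. Define

$$\lambda=\frac T{\ln T},\qquad z=\lambda y^T,\qquad w_{\theta,a,b}=\frac{\mathbb E_\theta[N_aN_b]}{T\ln T}.$$

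The objective of (5) at this point is $R_T/\ln T$. Since $\sum_aN_a=T$, all constraints hold except possibly the information constraints. We show that these hold in the limit.

Fix a finite conflict $(\theta,a,\tau)$. Let $\kappa>0$ be the least loss $\mathrm{OPT}-r(\cdot)$ of a nonoptimal vertex of $F$, or $1$ if there is none. Write $y^T$ as a mixture of vertices. Only nonoptimal vertices use $a$ in state $\tau$, so

$$\mathbb E_\tau[N_a]\le R_T/\kappa=O(\ln T).\tag{9}$$

In state $\theta$ the policy plays within $B_\theta$. Let $\Lambda$ be the log-likelihood ratio of the whole history for $\theta$ against $\tau$, and put $H=\sum_{b\in B_\theta}N_bI_b(\theta,\tau)$. For $\varepsilon\in(0,1/2)$, consider the event

$$G=\{N_a\ge\varepsilon T,\ H\le(1-2\varepsilon)\ln T\}.$$

A change of measure, Markov's inequality and (9) give

$$\Pr\nolimits_\theta\big[G,\ \Lambda\le(1-\varepsilon)\ln T\big]\le T^{1-\varepsilon}\Pr\nolimits_\tau[N_a\ge\varepsilon T]\to0.$$

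On the rest of $G$ we have $\Lambda-H>\varepsilon\ln T$. Draw the samples of each action in advance, and let $Z_b(j)$ be the centered sum of the log-likelihood ratios of the first $j$ samples of $b$. Actions with $I_b(\theta,\tau)=0$ contribute nothing, so

$$\Lambda-H=\sum_{b\in B_\theta:\ I_b(\theta,\tau)>0}Z_b(N_b).$$

On $G$, each count in this sum satisfies $N_b\le\ln T/I_b(\theta,\tau)$. The increments are integrable because the conflict is finite. By the strong law of large numbers, $\max_{j\le N}|Z_b(j)|/N\to0$ almost surely as $N\to\infty$. So the rest of $G$ also has vanishing probability, and $\Pr_\theta[G]\to0$.

Outside $G$, either $N_a<\varepsilon T$ or $H>(1-2\varepsilon)\ln T$. Therefore

$$\sum_bw_{\theta,a,b}I_b(\theta,\tau)=\mathbb E_\theta\Big[\frac{N_a}T\cdot\frac H{\ln T}\Big]\ge(1-2\varepsilon)\big(y^T_{\theta,a}-\varepsilon-\Pr\nolimits_\theta[G]\big).$$

Since $\varepsilon$ is arbitrary, the lower limit of the left side is at least $x_{\theta,a}$.

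For any $\eta>0$, adding $\eta$ times the direction from Claim 6.1 therefore gives a feasible solution of (5) for all large $T$ in the sequence. Hence $c^*\le c+\eta\lambda^0$. Let $\eta\to0$. ∎
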